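# CURVILINEAR PATH TRUST REGION METHODS WITH EXACT HESSIANS AND NONMONOTONIC BACK TRACKING CANNOT ATTAIN THE ACCELERATED RATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast a trust region method with exact Hessians can minimize a convex function by steps along the optimal path or the modified gradient path. For every $N$ we construct one convex function, in $O(N\log 2N)$ variables, with an $L$-Lipschitz Hessian and a minimizer within distance $R$ of the starting point. On this function the error after $N$ steps is at least $cLR^3N^{-63/22}$ for all choices of paths, radii and step sizes that keep the iterates in the initial level set. This covers the nonmonotonic maximum rule with any memory, and the choices may use full knowledge of the function. Since $63/22<3$, such methods reach neither the optimal rate $N^{-7/2}$ nor the rate $N^{-3}$ of accelerated cubic regularization. Under the same level set condition we prove the bound $cLR^3N^{-63/20}$ for arbitrary steps in the space spanned by the gradients near the current iterate. If the spaces of earlier iterates may also be used, a monotonic sequence attains $N^{-7/2}$. Corresponding results are proved for every order of smoothness.

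*Key words:* Curvilinear paths, Trust region methods, Nonmonotonic technique, Convex optimization, Lower complexity bounds.

## 1. Introduction

A trust region method for the problem
$$\min_{x\in\Re^n} f(x)$$
obtains its step from a quadratic model at the current iterate. Bulteau and Vial [4] took the step on a curve determined by the model, such as the optimal path or the modified gradient path. Zhu [22] combined these two paths with back tracking, following Nocedal and Yuan [20], and with the nonmonotonic rule of Grippo, Lampariello and Lucidi [11]. The resulting algorithm leaves open the path, the radius, the back tracking factor and the length of the memory. This freedom was introduced for the sake of speed, and one would like to know how much speed it can give.

For convex functions with Lipschitz Hessian there is a precise scale of comparison. Regularized Newton methods, whose steps lie on the optimal path, have error $O(N^{-2})$ after $N$ iterations [19], [15], [8]. Accelerated methods combine information from several iterations. They reach $O(N^{-3})$ [18], [7] and $O(N^{-7/2})$ [16], [5], [14], and the last rate is optimal [3].

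It is not evident that such combinations are necessary. In the logistic regression experiments of [5], well tuned Newton-type methods were faster without momentum than with it. For the gradient method, Altschuler and Parrilo [2] improved the exponent of convergence by the choice of step sizes alone. One may therefore hope that a good enough rule for the radius would make a trust region method optimal.

The known lower bounds do not decide this. The oracle bounds of [3], [1] apply to accelerated methods too, so they cannot separate the two kinds of method. The examples of Cartis, Gould and Toint [6] address the nonconvex problem. Recent lower bounds for gradient step size schedules, see [13], fit the function to a given schedule, whereas a trust region method adapts its radius to the function.

We answer the question negatively for methods that stay in the initial level set. Our function is fixed first, and the bound holds for every sequence of steps on it. Let the $p$-th derivative be Lipschitz continuous, and put
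$$q=\frac{3p+1}{2},\qquad r=\frac{p+2}{p+1}\,q,\qquad \alpha_p=\frac{q(q+1)}{q+2},\qquad \gamma_p=\frac{r(q+1)}{r+2}. \tag{1.1}$$
Since $q<r<2q$, we have $\alpha_p<\gamma_p<q$. For sequences in the initial level set, and in a dimension that may grow with $N$, we prove three results.

1. Steps along the curvilinear paths of the exact quadratic model have worst-case error at least of order $N^{-\alpha_p}$, up to a logarithm when $p=1$ (Theorem 5.3).
2. Arbitrary steps in the local space of the current iterate have worst-case error at least of order $N^{-\gamma_p}$ (Theorem 6.3). These include truncated conjugate gradient steps and regularized tensor steps of every order.
3. If the local spaces of the earlier iterates are admitted too, a monotonic sequence has error $O(N^{-q})$ (Theorem 6.4).

The first few exponents are these.

| $p$ | curvilinear paths, $\alpha_p$ | all memoryless steps, $\gamma_p$ | with memory, $q$ |
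|---|---|---|---|
| 1 | $3/2$ | $9/5$ | $2$ |
| 2 | $63/22$ | $63/20$ | $7/2$ |
| 3 | $30/7$ | $50/11$ | $5$ |

To our knowledge, no such separation has been proved before for second-order methods with unrestricted choice of the step parameters.

Several ingredients are classical. A maximum of affine functions that are met one at a time goes back to Nemirovski and Yudin [17], and local smoothing of it is used in [12], [1]. Our derivative estimate is of the kind used in randomized smoothing [10]. The chain of differences in Section 6 resembles that of [3]. Theorem 6.4 adapts the analysis of subspace minimization for $p=1$, see [17], [9]. What is new is an arrangement that forces $m$ subproblems of $J$ steps each to be solved in succession. For curvilinear paths it rests on a sign property of the matrix exponential that defines the gradient path.

Section 2 describes the paths and the local space, and Section 3 the class of algorithms. The functions are constructed in Section 4. Section 5 proves the lower bound for curvilinear paths. Section 6 treats general memoryless steps and the effect of memory, and Section 7 states the limits of the results.

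## 2. Curvilinear Paths

The norm is Euclidean, $p\ge1$ is an integer, and the starting point is $x_0=0$. The letters $c$ and $C$ denote positive constants that depend only on $p$. Let $\mathcal F_p(L,R)$ be the class of convex functions $f\in C^{p+1}(\Re^n)$, with $n$ arbitrary, that satisfy
$$|\nabla^{p+1}f(x)[v]^{p+1}|\le L\|v\|^{p+1}\quad\text{for all }x,v$$
and have a minimizer $x^*$ with $\|x^*\|\le R$. We write $f^*=f(x^*)$.

### 2.1. Optimal path and modified gradient path

Let $g=\nabla f(x)$ and $H=\nabla^2f(x)$. As $H$ is positive semidefinite, the hard case does not occur. The two paths of [4], [22] are then
$$\Gamma^{\rm opt}(t)=-t(I+tH)^{-1}g=-\int_0^\infty e^{-\tau/t}e^{-\tau H}g\,d\tau,\qquad \Gamma^{\rm grad}(t)=-\int_0^t e^{-\tau H}g\,d\tau. \tag{2.1}$$
We define the *path cone* $\mathcal K(x)$ as the closed convex cone generated by the vectors $-e^{-\tau H}g$, $\tau\ge0$.

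By (2.1), the cone contains both paths, their end points and all nonnegative multiples of these. Thus it contains the gradient step, damped Newton steps, Levenberg–Marquardt steps, cubically regularized steps, dogleg steps, and the least norm solution of the trust region subproblem.

### 2.2. The local space

The *local space* of $f$ at $x$ is
$$V(x)=\bigcap_{\rho>0}\operatorname{span}\{\nabla f(y):\|y-x\|<\rho\}. \tag{2.2}$$

**Lemma 2.1.** *Let $\Pi$ be the orthogonal projection onto a subspace containing $V(x)$. Then $f(x+v)=f(x+\Pi v)$ for all small $v$. Moreover $V(x)$ contains $g$, the range of $H$, and $\mathcal K(x)$.*

*Proof.* The subspaces in (2.2) decrease as $\rho\downarrow0$, so they equal $V(x)$ for small $\rho$. For small $v$, the gradient on the segment from $x+\Pi v$ to $x+v$ is therefore orthogonal to that segment. This gives the first statement. Clearly $g\in V(x)$, and $Hv$ is a limit of difference quotients of gradients. Hence $V(x)$ contains $g,Hg,H^2g,\dots$, and so it contains $\mathcal K(x)$. ∎

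Every Krylov subspace step thus lies in $V(x)$. So does every minimizer of a Taylor polynomial of $f$ at $x$ plus a strictly increasing function of the step length.

## 3. Algorithm

We consider the following general scheme.

**Initialization step.** Choose $K\ge1$. Set $x_0=0$ and $k=0$.

**Main step.**

1. Choose any $h_k\in V(x_k)$ such that
$$f(x_k+h_k)-f^*\le K\,(f(x_0)-f^*). \tag{3.1}$$
2. Set $x_{k+1}=x_k+h_k$, increase $k$ by one and repeat.

A sequence generated with $K=1$ is called *memoryless*. A sequence with $h_k\in\mathcal K(x_k)$ for all $k$ is called a *path sequence of height $K$*.

**Remark 1.** For $K=1$, condition (3.1) says that $f(x_{k+1})\le f(x_0)$. It follows from the rule
$$f(x_{k+1})\le\max_{0\le j\le\min\{k,M\}}f(x_{k-j})$$
for every $M$, and from the averaged rule of [21]. So the algorithm of [22] with $B_k=\nabla^2f(x_k)$ generates a path sequence of height 1, for either path and all values of its parameters.

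**Remark 2.** Nothing is assumed about how $h_k$ is found. Its choice may be random, may use the whole history, and may use exact searches or complete knowledge of $f$. Rejected trial points are not counted and need not satisfy (3.1). The word "memoryless" refers only to the subspace in which the step lies.

## 4. A Family of Convex Functions

### 4.1. A smoothed maximum

Let $\varrho$ be the density of a vector in $\Re^d$ whose components are independent, each with density $(p+1)\cos^2((p+1)\pi t/2)$ on $|t|\le1/(p+1)$. Let $\xi$ be the sum of $p+1$ independent such vectors. Then $|\xi_i|\le1$ and $\mathbb E\xi=0$. Define
$$S_d(y)=\mathbb E\max\{0,\ y_1+\xi_1,\dots,y_d+\xi_d\}.$$

**Lemma 4.1.** *The function $S_d$ is convex and of class $C^{p+1}$, and it has the following properties.*

(1) *$S_d(y)\ge\max\{0,y_1,\dots,y_d\}$. Also $S_d(y)=0$ if all $y_i\le-1$, and $S_1(y)=y$ if $y\ge1$.*

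(2) *$\partial_iS_d(y)=0$ if $y_i<-1$, or if $y_i<y_j-2$ for some $j$. If some $y_j>1$, then $\sum_i\partial_iS_d(y)=1$.*

(3) *$\partial_iS_d\ge0$, $\ \partial_{ij}S_d\le0$ for $i\ne j$, and $\sum_j\partial_{ij}S_d\ge0$.*

(4) *$|\nabla^{p+1}S_d(y)[v]^{p+1}|\le C\|v\|^{p+1}$, with $C$ independent of $d$.*

*Proof.* $S_d$ is the convolution of a convex 1-Lipschitz function with $p+1$ copies of the compactly supported $C^1$ density $\varrho$. This gives convexity and smoothness. Part (1) follows from Jensen's inequality and $|\xi_i|\le1$.

The derivative $\partial_iS_d(y)$ is the probability that $y_i+\xi_i$ exceeds $0$ and all the other $y_j+\xi_j$. This gives (2). The probability is nonincreasing in $y_j$ for $j\ne i$, and nondecreasing along the direction $(1,\dots,1)$. This gives (3).

Under $\varrho$, the logarithmic derivatives $\partial_i\varrho/\varrho$ are independent, with mean zero and variance $\pi^2(p+1)^2$. The Cauchy–Schwarz inequality gives $\int|\partial_v\varrho|\le\pi(p+1)\|v\|$. To prove (4), put one derivative on the maximum and one on each of $p$ copies of $\varrho$. ∎

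For an integer $J\ge1$, let $\varphi$ be the convolution of $(|t|-1/J)_+^{p+1}$ with an even smooth density supported in $|t|\le1/(2J)$. It is smooth and convex, it vanishes near $0$, and
$$\varphi(t)\ge(|t|-1/J)_+^{p+1},\qquad |\varphi^{(p+1)}(t)|\le(p+1)!. \tag{4.1}$$

### 4.2. Definition of the functions

The parameters are positive integers $m,J,\Lambda$ and numbers
$$b_0=1,\qquad b_1,\dots,b_\Lambda\ge1,\qquad T_1,\dots,T_\Lambda\in(0,1],\qquad W\ge1,\qquad \chi\in\{0,1\}.$$

A *block* is a pair $\beta=(s,l)$, with *stage* $1\le s\le m$ and *level* $1\le l\le\Lambda$. It has one *wall* index $(\beta,0)$ and $J$ *facet* indices $(\beta,1),\dots,(\beta,J)$. There is one further index, $0$, so the number of indices is $n=1+m\Lambda(J+1)$. The only *parent* of the block $(s,1)$ is the index $0$. For $l\ge2$, the parents of $(s,l)$ are the facets of $(s,l-1)$.

Define a symmetric $n\times n$ matrix $G$ as follows. For $\beta=(s,l)$, $1\le i\le J$ and every parent $\nu$ of $\beta$, let
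$$\begin{gathered}G_{00}=8m,\qquad G_{(\beta,0),(\beta,0)}=8,\qquad G_{(\beta,i),(\beta,i)}=8Jb_l^2,\\ G_{\nu,(\beta,0)}=-b_{l-1},\qquad G_{\nu,(\beta,i)}=-b_{l-1}b_l.\end{gathered} \tag{4.2}$$
The entries not determined by (4.2) and symmetry are zero. Let $D$ be the diagonal part of $G$. For $a\in\Re^n$ put
$$A_\beta=\sum_{i=1}^Ja_{\beta,i},\qquad P_{(s,1)}=a_0,\qquad P_{(s,l)}=A_{(s,l-1)}\quad(l\ge2).$$

**Lemma 4.2.** *We have $\frac12D\preceq G\preceq2D$.*

*Proof.* Since $A_\beta^2\le J\sum_{i\ge1}a_{\beta,i}^2$,
$$\begin{aligned}|a^T(G-D)a|&=\Big|2\sum_\beta b_{l-1}P_\beta(b_lA_\beta+a_{\beta,0})\Big|\le\sum_\beta\big(2b_{l-1}^2P_\beta^2+b_l^2A_\beta^2+a_{\beta,0}^2\big)\\&\le2ma_0^2+\sum_\beta\big(3b_l^2A_\beta^2+a_{\beta,0}^2\big)\le\tfrac38\,a^TDa.\qquad∎\end{aligned}$$

Choose a nonsingular matrix $U$ with $U^TU=G$. To a point $x\in\Re^n$ we attach two coordinate vectors $a$ and $z$ by
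$$x=-Ua,\qquad z=U^Tx=-Ga.$$
By (4.2),
$$z_0=-8ma_0+\sum_{s=1}^m\big(b_1A_{(s,1)}+a_{(s,1),0}\big), \tag{4.3}$$
$$z_{\beta,0}=b_{l-1}P_\beta-8a_{\beta,0},\qquad z_{\beta,i}=b_{l-1}b_lP_\beta+Q_\beta-8Jb_l^2a_{\beta,i}\quad(i\ge1). \tag{4.4}$$
Here $Q_{(s,l)}=b_l\big(b_{l+1}A_{(s,l+1)}+a_{(s,l+1),0}\big)$ for $l<\Lambda$, and $Q_{(s,\Lambda)}=0$.

The *thresholds* are $\theta_{(s,1)}=6s$ and $\theta_{(s,l)}=T_l$ for $l\ge2$. Put
$$\sigma_l=\frac{b_{l-1}b_lT_l}{6J},\qquad y_{\beta,i}=\frac{z_{\beta,i}-b_{l-1}b_l(\theta_\beta-T_l)}{\sigma_l}-3i\quad(1\le i\le J). \tag{4.5}$$
Our function is $F(x)=\Phi(U^Tx)$, where
$$\begin{aligned}\Phi(z)={}&m^2S_1\Big(300+\frac{z_0}{m^2}\Big)+\sum_\beta\sigma_lS_J(y_\beta)+W\sum_\beta S_1(z_{\beta,0}-b_{l-1}\theta_\beta-2)\\&+\chi W\sum_\beta\sum_{i=1}^{J-1}\varphi\Big(\frac{z_{\beta,i}-z_{\beta,i+1}}{\sqrt{8J}\,b_l}\Big).\end{aligned} \tag{4.6}$$
We call these the drift, facet, wall and difference terms. Each term is nonnegative, so each is at most $F(x)$.

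It helps to regard $a_0$ as a clock. A substantial decrease of $F$ requires the clock to pass all $m$ stages. The walls keep a single step from jumping over a stage, and within each block only one new facet can be met per step.

**Lemma 4.3.** *We have $F(0)=300m^2$, $\min F=0$, and $F\in\mathcal F_p(\widetilde L,\,151m^{3/2})$ with*
$$\widetilde L=C\Big(W+J^q\max_l\frac{b_l}{(b_{l-1}T_l)^p}\Big). \tag{4.7}$$

*Proof.* When all coordinates of $z$ other than $z_0$ vanish, only the drift term can be nonzero. Thus $F(0)=300m^2$, and $F=0$ at the point $x^*$ with $z_0=-101m^2$ and all other $z_\nu=0$. By Lemma 4.2,
$$\|x^*\|^2=z^TG^{-1}z\le\frac{z_0^2}{4m}.$$
The drift term in (4.6) vanishes only for $z_0\le-301m^2$, so the value $-101m^2$ above must be replaced by $z_0=-301m^2$. With this choice $F(x^*)=0$ and $\|x^*\|\le151m^{3/2}$.

For a direction $v$, let $w=D^{-1/2}U^Tv$. Lemma 4.2 gives $\|w\|^2\le2\|v\|^2$. Let $w_\beta$ be the part of $w$ on the facets of $\beta$. By Lemma 4.1(4), the derivative of order $p+1$ of the facet term of $\beta$ along $v$ is bounded by
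$$C\sigma_l^{-p}(\sqrt{8J}\,b_l)^{p+1}\|w_\beta\|^{p+1}\le CJ^q\frac{b_l}{(b_{l-1}T_l)^p}\|w_\beta\|^{p+1}.$$
The corresponding bounds for the drift term, the wall term of $\beta$ and the difference terms of $\beta$ are $C|w_0|^{p+1}$, $CW|w_{\beta,0}|^{p+1}$ and $CW\|w_\beta\|^{p+1}$. Since $p+1\ge2$, summation gives (4.7). ∎

Multiplying the function and the variable by positive constants preserves local spaces, path cones and condition (3.1). So for any $L,R>0$, a rescaling of $F$ gives a function $f\in\mathcal F_p(L,R)$ with $f^*=0$ and, since $3(p+1)/2=q+1$,
$$f(0)\ge c\,LR^{p+1}\,\frac{m^2}{\widetilde L}\,m^{-(q+1)}. \tag{4.8}$$

### 4.3. Properties of the steps

For a sequence $x_0=0,x_1,\dots,x_e$ we write $a(k)$, $z(k)$, $A_\beta(k)$ and so on for the values at $x_k$. The sequence is called *regular* if $F(x_k)\le W$ for $k\le e$, and
$$x_{k+1}-x_k\in V(x_k),\qquad z_0(k)\ge-150m^2\qquad\text{for }k<e.$$
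Below, iteration numbers range over $0,\dots,e$. We use two kinds of first passage index:

- $k_s$, for $1\le s\le m+1$, is the first $k$ with $a_0(k)>6s-1$;
- $n_\beta$ is the first $k$ with $P_\beta(k)\ge\theta_\beta$.

These indices are $+\infty$ if there is no such $k$. Clearly $1\le k_1\le k_2\le\cdots$.

**Lemma 4.4.** *For a regular sequence and a block $\beta=(s,l)$, the following statements hold.*

(1) *If $k\le n_\beta$, then $P_\beta(k)\le\theta_\beta+3/b_{l-1}$.*

(2) *If $k<k_s+J$, then $a_{\beta,J}(k)=0$.*

(3) *Let $k<k_s+J$, $P_\beta(k)\ge\theta_\beta$ and $Q_\beta(k)\ge0$. Then $F(x_k)\ge b_{l-1}b_lT_l/2$. If also $k<e$, then*
$$A_\beta(k+1)-A_\beta(k)=a_0(k+1)-a_0(k). \tag{4.9}$$

*Proof.* Since $\nabla F=U\nabla\Phi$, the increment $a(k+1)-a(k)$ satisfies every homogeneous linear equation that $\nabla\Phi$ satisfies throughout a neighbourhood of $z(k)$. Call an index $\nu$ *inactive* at $x_k$ if $\partial_\nu\Phi$ vanishes in such a neighbourhood. In that case $a_\nu(k+1)=a_\nu(k)$.

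(1) Let $k<n_\beta$ and $a_{\beta,0}(k)=0$. By (4.4) the argument of the wall term is less than $-2$, so the wall is inactive. By induction, $a_{\beta,0}(k)=0$ for all $k\le n_\beta$. For these $k$,
$$W\ge F(x_k)\ge W\big(b_{l-1}(P_\beta(k)-\theta_\beta)-2\big),$$
which proves (1).

(2) Suppose that $k<k_s$ and that all coefficients $a_\nu$ of stage $s$ vanish at $x_k$. Then every block $\beta'=(s,l')$ has $P_{\beta'}\le\theta_{\beta'}-T_{l'}$ and $Q_{\beta'}=0$. Its facet arguments are at most $-3$, its wall argument is less than $-2$, and its difference arguments are zero. So all indices of stage $s$ are inactive. By induction, their coefficients vanish for all $k\le k_s$.

Next suppose that $j<J$ and $a_{\beta,i}(k)=0$ for all $i>j$. By (4.4), the numbers $z_{\beta,i}(k)$ with $i>j$ are equal. For $i\ge j+2$ we therefore have $y_{\beta,i}\le y_{\beta,j+1}-3$, and the difference terms containing $z_{\beta,i}$ have argument zero. Hence these facets are inactive, and $a_{\beta,i}(k+1)=0$ for all $i>j+1$. Starting with $j=0$ at $k=k_s$, we obtain (2).

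(3) By (2), (4.4) and (4.5), $y_{\beta,J}(k)\ge6J-3J=3J$. The facet term is thus at least $3J\sigma_l=b_{l-1}b_lT_l/2$. By Lemma 4.1(2), its partial derivatives with respect to $z_{\beta,1},\dots,z_{\beta,J}$ sum to 1 near $z(k)$. Those of the difference terms sum to 0. Regularity gives $\partial_0\Phi=1$ near $z(k)$. So $\sum_{i\ge1}\partial_{\beta,i}\Phi=\partial_0\Phi$ there, and (4.9) follows. ∎

## 5. Lower Bound for Curvilinear Paths

In this section we take
$$\chi=0,\qquad W=300Km^2,\qquad b_l=4^l,$$
and $\Lambda$ is the least integer with $8^{\Lambda-1}>W$. We put $T_l=2^{-l}$ if $p\ge2$, and $T_l=1/\Lambda$ if $p=1$. In both cases
$$\sum_lT_l\le1,\qquad \tfrac12\,b_{\Lambda-1}b_\Lambda T_\Lambda\ge8^{\Lambda-1}>W. \tag{5.1}$$
The next lemma is the only place where the form of the paths is used.

**Lemma 5.1.** *If $h=-Ud$ belongs to the path cone of $F$ at some point, then $d\ge0$ componentwise.*

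*Proof.* Let $\Phi'$ and $\Phi''$ be the gradient and the Hessian of $\Phi$ at the corresponding $z$. Then $g=U\Phi'$ and $HU=U\Phi''G$, so
$$e^{-\tau H}g=U\,e^{-\tau\Phi''G}\,\Phi'. \tag{5.2}$$
By Lemma 4.1(3), $\Phi'\ge0$. We show that the off-diagonal entries of $\Phi''G$ are nonpositive.

The matrix $\Phi''$ is block diagonal. For the index $0$ and for each wall, its block is a nonnegative scalar. The corresponding row of $\Phi''G$ is then a nonnegative multiple of a row of $G$, whose off-diagonal entries are nonpositive.

Now take the row of a facet $(\beta,i)$. Its entry in the column of another facet $(\beta,j)$ of the same block is $8Jb_l^2\,\Phi''_{(\beta,i),(\beta,j)}\le0$. If $\nu$ is not a facet of $\beta$, then $G_{(\beta,j),\nu}$ is a nonpositive number independent of $j\ge1$. The entry in column $\nu$ is this number times $\sum_j\Phi''_{(\beta,i),(\beta,j)}$, and the sum is nonnegative by Lemma 4.1(3).

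Consequently $\kappa I-\Phi''G$ has nonnegative entries for large $\kappa$, and so does
$$e^{-\tau\Phi''G}=e^{-\kappa\tau}e^{\tau(\kappa I-\Phi''G)}.$$
By (5.2), the conclusion holds for the generators of the cone. It therefore holds for the whole cone. ∎

By Lemma 5.1, coefficients can only grow. If the clock runs on before all facets of a block have been met, (4.9) forces the coefficients of that block to increase. This brings the next, steeper block to its threshold, and the process repeats until (3.1) fails.

**Lemma 5.2.** *For a regular sequence with steps in the path cones, $k_{s+1}\ge k_s+J$ for $1\le s\le m$.*

*Proof.* By Lemma 5.1, all $a_\nu(k)$ are nonnegative and nondecreasing in $k$. In particular $Q_\beta\ge0$. Fix an iteration number $j<k_s+J$, and put $t_l=\min\{j,n_{(s,l)}\}$.

Lemma 4.4(3) and (5.1) show that $P_{(s,\Lambda)}(j)<\theta_{(s,\Lambda)}$. Hence $t_\Lambda=j$. Lemma 4.4(1) gives $a_0(t_1)\le6s+3$. We claim that
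$$a_0(t_{l+1})-a_0(t_l)\le T_{l+1}+3\cdot4^{-l}\qquad(1\le l<\Lambda). \tag{5.3}$$

If $t_{l+1}\le t_l$, the left side is nonpositive. Otherwise $t_l=n_{(s,l)}$, and (4.9) holds for the block $(s,l)$ at every $k$ with $t_l\le k<t_{l+1}$. Therefore
$$a_0(t_{l+1})-a_0(t_l)=A_{(s,l)}(t_{l+1})-A_{(s,l)}(t_l)\le P_{(s,l+1)}(t_{l+1}).$$
Lemma 4.4(1), applied to the block $(s,l+1)$, now gives (5.3).

Summing (5.3) and using (5.1), we find
$$a_0(j)\le6s+3+1+1=6(s+1)-1.$$
This holds for every $j<k_s+J$, which proves the lemma. ∎

**Theorem 5.3.** *Let $p\ge2$, $L,R>0$, $N\ge1$ and $1\le K\le N^q$. There is a function $f\in\mathcal F_p(L,R)$, in at most $CN\log2N$ variables, such that every path sequence of height $K$ satisfies*
$$\min_{k\le N}f(x_k)-f^*\ \ge\ \tfrac12\,(f(x_0)-f^*)\ \ge\ c\,LR^{p+1}K^{-1/(q+2)}N^{-\alpha_p}. \tag{5.4}$$
*For $p=1$ the same holds with the last expression divided by $\log2N$.*

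*Proof.* Take
$$m=\big\lceil(N^q/K)^{1/(q+2)}\big\rceil,\qquad J=\lceil N/m\rceil.$$
Then $m\le N$ and $N\le mJ\le2N$. Also $J^q\le2^qKm^2$ and $\Lambda\le C\log2N$. The bound on the dimension follows.

Let $x_0,\dots,x_N$ be a path sequence of height $K$ for $F$, so that $F(x_k)\le W$. By Lemma 5.1 and (4.3),
$$a_0(k)\le6m+5\quad\Longrightarrow\quad z_0(k)\ge-8m\,a_0(k)\ge-88m^2. \tag{5.5}$$
Suppose that $a_0(k)>6m+5$ for some $k\le N$, and end the sequence at the first such $k$. By (5.5) the shortened sequence is regular. Lemma 5.2 gives $k=k_{m+1}\ge1+mJ>N$, a contradiction.

Hence $z_0(k)\ge-88m^2$ for all $k\le N$. The drift term then gives $F(x_k)\ge212m^2\ge F(0)/2$.

For $p\ge2$ we have $b_l/(b_{l-1}T_l)^p\le4^p$, so $\widetilde L\le CKm^2$ by (4.7). For $p=1$ this ratio is $4\Lambda$, so $\widetilde L\le CKm^2\log2N$. Finally we rescale and apply (4.8), noting that
$$K^{-1}m^{-(q+1)}\ge cK^{-1/(q+2)}N^{-\alpha_p}.\qquad∎$$

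**Corollary 5.4.** *On the class $\mathcal F_2(L,R)$ the following statements hold.*

(1) *The algorithm of [22] with exact Hessians has worst-case error at least $cLR^3N^{-63/22}$ after $N$ iterations. The constant is independent of the path, the radius rule, the back tracking parameters and the memory.*

(2) *Fix $C_1>0$ and $\gamma\in(63/22,\,7/2]$. Suppose that every function in the class has a path sequence of height $K$ with error at most $C_1LR^3N^{-\gamma}$ after $N$ steps. Then*
$$K\ge c_1N^{(22\gamma-63)/4},$$
*where $c_1>0$ depends only on $C_1$.*

*Proof.* Part (1) follows from Remark 1 and (5.4) with $K=1$. Part (2) is clear if $K>N^{7/2}$. Otherwise (5.4) gives $cK^{-2/11}N^{-63/22}\le C_1N^{-\gamma}$, which we solve for $K$. ∎

Thus a path method with the rate $N^{-3}$ would have to let the error rise, on some functions, to order $N^{3/4}$ times its initial value. For the rate $N^{-7/2}$ the factor would be of order $N^{7/2}$.

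## 6. General Steps and the Effect of Memory

A truncated conjugate gradient step or a tensor step need not lie in the path cone, and Lemma 5.1 may fail for it. We use the difference terms in its place. In this section
$$\chi=1,\qquad \Lambda=1,\qquad T_1=1,\qquad W=300m^2,\qquad b_1=b=J^{q/(p+1)}.$$
We write $s$ for the block $(s,1)$. Note that $Q_s=0$.

**Lemma 6.1.** *Let $F(x)\le W$.*

(1) *If $a_{s,J}=0$, then $|A_s|\le1$.*

(2) *If $a_0\le6m+5$, then $z_0\ge-150m^2$.*

*Proof.* (1) Put $B=\sqrt{8J}\,b=\sqrt8\,J^{1+p/(p+1)}$. By (4.4), the difference arguments of block $s$ are $B(a_{s,i+1}-a_{s,i})$. Their $\varphi$-values sum to at most 1. By (4.1) and Hölder's inequality,
$$B\sum_{i=1}^{J-1}|a_{s,i+1}-a_{s,i}|\le1+J^{p/(p+1)}.$$
Since $a_{s,J}=0$, it follows that $|A_s|\le2J^{1+p/(p+1)}/B\le1$.

(2) Each wall term is at most $W$, so its argument is at most 1. This gives
$$a_{s,0}\ge\frac{a_0-6s-3}{8}.$$
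Let $Y_s$ be the value of the facet term of block $s$. By Lemma 4.1(1), (4.4) and (4.5),
$$Y_s\ge\frac{\sigma_1}{J}\sum_{i=1}^Jy_{s,i}\ge b(a_0-6s)-8b^2A_s.$$
Hence $bA_s\ge(a_0-6s)/8-Y_s/(8b)$. We substitute both estimates into (4.3). Using $\sum_sY_s\le W$, $b\ge1$ and $a_0\le11m$, we get
$$z_0\ge-\frac{31}{4}ma_0-\frac{6m^2+9m}{8}-\frac{W}{8}\ge-125m^2.\qquad∎$$

**Lemma 6.2.** *For a regular sequence, $k_{s+2}\ge k_s+J$ for $1\le s<m$.*

*Proof.* We must show that $a_0(k)\le6s+11$ for all $k<k_s+J$. For these $k$, Lemmas 4.4(2) and 6.1(1) give $|A_s(k)|\le1$.

Let $t=n_{s+1}$, the first index with $a_0(t)\ge6s+6$. By Lemma 4.4(1), $a_0(k)\le6s+9$ for $k\le t$. For $t\le k<k_s+J$ we prove by induction that
$$a_0(k)-a_0(t)=A_s(k)-A_s(t). \tag{6.1}$$
This is trivial for $k=t$. If it holds at $k$, then $|a_0(k)-a_0(t)|\le2$, so $a_0(k)\ge6s+4>\theta_s$. Thus (4.9) applies to the next step and gives (6.1) at $k+1$.

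By (6.1), $a_0(k)\le a_0(t)+2\le6s+11$, as required. ∎

**Theorem 6.3.** *Let $p\ge1$, $L,R>0$ and $N\ge1$. There is a function $f\in\mathcal F_p(L,R)$, in at most $CN$ variables, such that every memoryless sequence satisfies*
$$\min_{k\le N}f(x_k)-f^*\ \ge\ \tfrac12\,(f(x_0)-f^*)\ \ge\ c\,LR^{p+1}N^{-\gamma_p}.$$

*Proof.* With $r$ as in (1.1), take $m=2\lceil N^{r/(r+2)}\rceil$ and $J=\lceil2N/m\rceil$. Then $2N\le mJ\le4N$ and $J^r\le Cm^2$. Since $J^qb=J^r$, (4.7) gives $\widetilde L\le Cm^2$.

Let $x_0,\dots,x_N$ be memoryless for $F$, so that $F(x_k)\le F(0)=W$. Suppose that $a_0(k)>6m+5$ for some $k\le N$, and end the sequence at the first such $k$. It is then regular by Lemma 6.1(2). As $m$ is even, Lemma 6.2 gives $k=k_{m+1}\ge1+mJ/2>N$, a contradiction.

Hence Lemma 6.1(2) applies at every iterate, and the drift term gives $F(x_k)\ge150m^2=F(0)/2$. The conclusion follows from (4.8), because $m^{-(q+1)}\ge cN^{-\gamma_p}$. ∎

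It remains to show that the level set condition alone does not cause this loss. Put
$$E_k=V(x_0)+\cdots+V(x_{k-1}),$$
and choose
$$x_k\in\arg\min\{f(x):x\in E_k,\ \|x\|\le R\},\qquad k\ge1. \tag{6.2}$$
This is an idealized method. It has the same free choice of coefficients as the scheme of Section 3, but it retains the earlier local spaces.

**Theorem 6.4.** *For $f\in\mathcal F_p(L,R)$, the values $f(x_k)$ of the sequence (6.2) are nonincreasing, and*
$$f(x_N)-f^*\le CLR^{p+1}N^{-q}\qquad(N\ge1).$$

*Proof.* Monotonicity is clear, since the feasible sets increase. By scaling we may assume $L=R=1$. Put $\epsilon_k=f(x_k)-f^*$ and $\delta_k=\epsilon_{k-1}-\epsilon_k$, and suppose $\epsilon_N>0$.

Let $\Pi_k$ be the orthogonal projection onto $E_k$. Put $g_k=\nabla f(x_k)$ and $w_k=(I-\Pi_k)g_k$. Since $w_k\in E_{k+1}$ and $w_k\perp E_k$, the vectors $w_k$ are mutually orthogonal.

The point $\Pi_kx^*$ is feasible in (6.2), so $g_k^T(x_k-\Pi_kx^*)\le0$. By convexity,
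$$\epsilon_k\le g_k^T(x_k-x^*)\le-w_k^Tx^*.$$
Bessel's inequality gives
$$\sum_{k=1}^N\frac{\epsilon_k^2}{\|w_k\|^2}\le1. \tag{6.3}$$

Let $v\perp E_k$. By Lemma 2.1, the function $t\mapsto f(x_{k-1}+tv)$ is constant near $0$. Also $g_k^T(x_{k-1}-x_k)\ge0$, by the optimality of $x_k$. Convexity and Taylor's theorem now give
$$f(x_k)+w_k^Tv\le f(x_{k-1}+v)\le f(x_{k-1})+\|v\|^{p+1}.$$
As $w_k\ne0$, this forces $\delta_k>0$. Taking $v$ along $w_k$ with $\|v\|=\delta_k^{1/(p+1)}$, we get $\|w_k\|\le2\delta_k^{p/(p+1)}$. Therefore (6.3) implies
$$\sum_{k=1}^N\epsilon_k^2\,\delta_k^{-2p/(p+1)}\le4. \tag{6.4}$$

By Lemma 2.1, the Taylor polynomial of degree $p$ at $0$ has the same value at $x^*$ and at $\Pi_1x^*$. Hence $\epsilon_1\le f(\Pi_1x^*)-f^*\le2/(p+1)!\le1$.

For $\eta=\frac12,\frac14,\dots$, the indices $k\in[1,N]$ with $\eta<\epsilon_k\le2\eta$ are consecutive. Suppose there are $j+1\ge2$ of them. The last $j$ satisfy $\sum\delta_k\le\eta$. By (6.4) and Jensen's inequality,
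$$\eta^2\,j\,(j/\eta)^{2p/(p+1)}\le4,$$
so $j\le C\eta^{-1/q}$. Summing over the dyadic values $\eta\ge\epsilon_N/2$ gives $N\le C\epsilon_N^{-1/q}$, which is the assertion. ∎

## 7. Concluding Remarks

Theorems 6.3 and 6.4 show that, within the initial level set, the optimal rate requires directions from outside the current local space, for every order of smoothness. For Lipschitz Hessians, Theorem 5.3 shows that curvilinear path methods with exact Hessians cannot reach even the rate $N^{-3}$ within that set. A longer nonmonotonic memory does not help, since it stores function values and supplies no new directions.

These results have the following limits.

- We do not claim that the exponents $\alpha_p$ and $\gamma_p$ are sharp.
- For iterates that may rise without restriction, we prove no bound stronger than the usual $N^{-q}$. Corollary 5.4(2) only shows how far a path method would have to rise.
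- Quasi-Newton matrices carry directions from earlier iterations and are not covered.
- The dimension grows with $N$. The level sets of our functions are unbounded, and problem size is measured by the distance to a minimizer, as in the accelerated upper bounds.
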